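# Relative accuracy of small singular values in the time integration of tensor trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust error bounds for dynamical low-rank approximation show that small singular values do no harm. They do not show that these singular values are computed correctly. We study this question for smooth nonstiff differential equations whose right-hand side is tangent to the low-rank manifold up to $\varepsilon$. For matrices, the projector-splitting integrator with exact substeps and stepsize $h$ computes every singular value with relative error $O(h)$, up to an absolute error of the size of $\varepsilon$ and of the initial error $\delta$. For tensor trains this is false: in a $3\times3\times3$ example with $\varepsilon=\delta=0$, the integrator turns an arbitrarily small singular value into one of size $h$. Our main result is an explicit fixed-rank tensor-train integrator of arbitrary order $p$ that is relatively accurate in all unfoldings at once. Given a tolerance $\mu\ge\varepsilon$, and ranks none of which is maximal given its neighbors, it computes every singular value $\sigma$ of every unfolding with error $O(h^p\sigma+\delta+\mu)$. The constants may depend on the ranks and the number of modes, but not on the singular values or the mode sizes.

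**Key words.** tensor train, dynamical low-rank approximation, projector splitting, relative accuracy, multiplicative perturbation

**AMS subject classifications.** 15A18, 15A69, 65L05, 65L70

## 1. Introduction

Dynamical low-rank approximation [10] replaces the solution of

$$\dot A(t)=F(t,A(t)),\qquad A(t_0)=A_0\in\mathbb C^{n_1\times\cdots\times n_d},\qquad t_0\le t\le T, \tag{1.1}$$

by a curve on a low-rank manifold. We consider the manifold $\mathcal N_{\mathbf r}$ of tensor trains [14] of rank $\mathbf r=(1,r_1,\dots,r_{d-1},1)$. It consists of the tensors whose unfoldings $Y^{\langle i\rangle}\in\mathbb C^{(n_1\cdots n_i)\times(n_{i+1}\cdots n_d)}$ have rank $r_i$. The case $d=2$ is that of matrices. We write $\sigma_{i,1}(Y)\ge\sigma_{i,2}(Y)\ge\cdots$ for the singular values of $Y^{\langle i\rangle}$ and $\|\cdot\|$ for the Frobenius norm.

Suppose that $F$ is tangent to the manifold up to $\varepsilon$ and that the initial error is at most $\delta$. Kieri, Lubich, and Walach [8] proved that the projector-splitting integrators of [11, 12] satisfy

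$$\|Y_n-A(t_n)\|\le K(\delta+\varepsilon+h^p) \tag{1.2}$$

with $p=1$ and with $K$ independent of the singular values. Bounds of this form are now known for other first-order integrators [2], for tree tensor networks [3], and for methods of higher order [1, 7, 9, 13, 19, 20]. For the Strang projector splitting, (1.2) fails with $p=2$ [18].

All these bounds are silent about singular values below $h^p$, even when those lie far above $\delta+\varepsilon$. Yet such values decide where a rank is truncated, and in quantum dynamics their logarithms form the entanglement spectrum. We therefore ask whether an integrator that tolerates small singular values also gets them right, in the sense that

$$|\sigma_{i,k}(Y_n)-\sigma_{i,k}(A(t_n))|\le K\big(h^p\,\sigma_{i,k}(A(t_n))+\delta+\varepsilon\big)\qquad\text{for all } i,k. \tag{1.3}$$

In [8] the tensor result follows from the matrix result by induction on $d$. For (1.3) the two cases behave differently. The projector-splitting integrator satisfies (1.3) with $p=1$ for matrices if $F$ has bounded second derivatives (Theorem 3.1). It violates (1.3) for $d=3$ and a polynomial, exactly tangent $F$ (Proposition 2.1). Low-rank Runge–Kutta methods already violate it for a linear matrix equation (section 2.6.1).

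The objective of this paper is to show that *relative accuracy is nevertheless attainable for tensor trains, in all unfoldings simultaneously and with any order* (Theorem 2.2). We prove a multiplicative error bound that implies both (1.2) and (1.3). It requires $F\in C^{p+1}$ and the rank condition (2.9), and $\varepsilon$ is replaced by a tolerance $\mu\ge\varepsilon$ that is given to the algorithm. We know of no earlier bound of the type (1.3) for a tensor-train integrator.

Several ingredients are borrowed. We use Vidal's canonical form [17] in the inverse gauge employed in parallel DMRG and TDVP [15, 16]. The order is raised by deferred correction [4]. Regularizing inverse singular values is common practice; see [6] for an analysis in norm. That multiplicative perturbations give relative accuracy is classical [5]. Zhang and Hu [20] assume tangency also at matrices of lower rank, and use it to control row spaces independently of the singular values. We derive a tensor version of their assumption in Lemma 2.3.

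Like [8], we treat nonstiff problems. We do not analyze rounding errors or track the dependence of the constants on $d$ and $\mathbf r$. We report no numerical experiments; the examples are solved in closed form.

Section 2 treats tensor trains, and section 3 the projector-splitting integrator for matrices.

## 2. A relatively accurate integrator for tensor differential equations

We first show how projector splitting loses the small singular values. We then describe the new integrator, and state and prove its error bounds.

### 2.1. A motivating example

Let $P_{\le i}$ and $P_{\ge i+1}$ be the orthogonal projections onto the column and row spaces of $Y^{\langle i\rangle}$. They act on the first $i$ and the last $d-i$ modes, respectively, and $P_{\le0}=P_{\ge d+1}=I$. By [12], the orthogonal projection onto the tangent space of $\mathcal N_{\mathbf r}$ is

$$P(Y)=\sum_{j=1}^dP_j^+-\sum_{i=1}^{d-1}P_i^-,\qquad P_j^+=P_{\le j-1}P_{\ge j+1},\qquad P_i^-=P_{\le i}P_{\ge i+1}. \tag{2.1}$$

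A Lie–Trotter step solves $\dot Y=\pm P_j^\pm F$ exactly over one time step, in the order $1^+,1^-,2^+,\dots,d^+$. A Strang step consists of such a sweep with stepsize $h/2$ and the reverse sweep.

Take $d=3$, $n_1=n_2=n_3=3$, and $r_1=r_2=2$. Let $J=e_2e_1^T-e_1e_2^T$, and let $J_1$, $J_2$ apply $J$ to the first and second mode. For $0<\sigma<1$ put

$$F(Y)=J_1Y+\|Y(2,:,:)\|^2J_2Y,\qquad Y_0=A_0=e_1\otimes x+\sigma\,e_3\otimes y,$$

where $t_0=0$, $x=e_1\otimes e_1$, and $y=(e_2\otimes e_1+e_3\otimes e_2)/\sqrt2$. This field is exactly tangent. The flow and all substeps preserve $\|Y\|$, so $F$ may be cut off smoothly outside the ball of radius $2$.

**Proposition 2.1.** *The exact solution has $\sigma_{2,2}(A(t))=\sigma/\sqrt2$ for all $t$. On bounded time intervals and uniformly in $\sigma$, the Lie–Trotter and Strang schemes give, respectively,*

$$\sigma_{2,2}(Y_n)\ge\frac h4\sin^2t_n-O(h^2)\qquad\text{and}\qquad\sigma_{2,2}(Y_n)\ge\frac{h^2}{48}|\sin2t_n|-O(h^4).$$

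For fixed small $h$, the relative error is thus unbounded as $\sigma\to0$.

*Proof.* Let $x_\omega=x\cos\omega+y\sin\omega$ and $y_\omega=-x\sin\omega+y\cos\omega$, and consider the tensors

$$Y(\alpha,\omega,\vartheta)=e^{\vartheta J_2}\big[(e^{\alpha J}e_1)\otimes x_\omega+\sigma\,e_3\otimes y_\omega\big].$$

On this family $F=\partial_\alpha Y+\sin^2\!\alpha\;\partial_\vartheta Y$, so the exact solution has $\omega=0$. The third column of $Y^{\langle2\rangle}$ vanishes, the first two are orthogonal, and the second is the shorter one. Hence

$$\sigma_{2,2}(Y)^2=\tfrac12(\sin^2\omega+\sigma^2\cos^2\omega). \tag{2.2}$$

The compression of $J\otimes I$ to the span of $x,y$ maps $x$ to $y/\sqrt2$ and $y$ to $-x/\sqrt2$. Moreover, $P_{\le1}J_1Y=0$ and $P_{\ge3}F=F$. The first three substeps therefore stay in the family and read

$$1^+:\ \dot\alpha=1,\ \ \dot\omega=\frac{\sin^2\alpha}{\sqrt2};\qquad\quad 1^-:\ \dot\omega=-\frac{\sin^2\alpha}{\sqrt2};\qquad\quad 2^+:\ \dot\vartheta=\sin^2\alpha .$$

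The substeps $2^-$ and $3^+$ are the flows of $-P_{\le2}F$ and $P_{\le2}F$. Both preserve the row and column spaces of $Y^{\langle2\rangle}$, and they cancel in either order.

Consequently $\sqrt2\,\omega_n$ is the error of a quadrature rule for $\int_0^{t_n}\sin^2t\,dt$. For Lie–Trotter it is the right endpoint rule, which gives $-\frac h2\sin^2t_n+O(h^2)$. For Strang it is the midpoint rule, which gives $\frac{h^2}{24}\sin2t_n+O(h^4)$. Now use (2.2). ∎

### 2.2. The integration algorithm

A core is an array of size $r_{j-1}\times n_j\times r_j$. Juxtaposition of cores and matrices means contraction over adjacent indices. A tensor $Z$ that is multiplied from both sides is viewed as an array of size $(n_1\cdots n_{j-1})\times n_j\times(n_{j+1}\cdots n_d)$.

Let $Y\in\mathcal N_{\mathbf r}$ be the starting value of a step. Take reduced singular value decompositions

$$Y^{\langle i\rangle}=U_i^0\Lambda_iW_i^0,\qquad\Lambda_i=\operatorname{diag}(\sigma_{i,1},\dots,\sigma_{i,r_i}),\qquad 1\le i<d,$$

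and put $U_0^0=W_d^0=1$. The *canonical cores* of $Y$ are $C_j^0=(U_{j-1}^0)^*Y(W_j^0)^*$. The matrices $\Lambda_i$ are kept fixed throughout the step. For any tuple of cores $C=(C_1,\dots,C_d)$ define

$$\Phi(C)=C_1\Lambda_1^{-1}C_2\cdots\Lambda_{d-1}^{-1}C_d,$$

$$U_i(C)=C_1\Lambda_1^{-1}\cdots C_i\Lambda_i^{-1},\qquad W_i(C)=\Lambda_i^{-1}C_{i+1}\cdots\Lambda_{d-1}^{-1}C_d,$$

with $U_0=W_d=1$. Then $U_i(C^0)=U_i^0$, $W_i(C^0)=W_i^0$, and $\Phi(C^0)=Y$. For all $C$ and $X$,

$$\Phi(C)^{\langle i\rangle}=U_i\Lambda_iW_i,\qquad \Phi'(C)X=\sum_{j=1}^dU_{j-1}X_jW_j. \tag{2.3}$$

We next assign a tuple of cores $X=\Gamma(C)Z$ to a tensor $Z$. With $\dagger$ denoting the pseudoinverse, split

$$S_i=U_i^\dagger Z^{\langle i\rangle}W_i^\dagger=S_i^{\rm up}+S_i^{\rm lo}$$

into its strictly upper triangular part and the rest. Set

$$X_j=U_{j-1}^\dagger ZW_j^\dagger-C_j\Lambda_j^{-1}S_j^{\rm up}-S_{j-1}^{\rm lo}\Lambda_{j-1}^{-1}C_j, \tag{2.4}$$

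omitting the second term for $j=d$ and the third for $j=1$. Give the fiber $X_j(a,:,b)$ the weight

$$w_j(a,b)=\min(\sigma_{j-1,a},\sigma_{j,b}),\qquad \sigma_{0,1}=\sigma_{d,1}=\infty.$$

For $\nu>0$, let $\Gamma_\nu(C)Z$ be $\Gamma(C)Z$ with all fibers of weight less than $\nu$ set to zero. Finally, define the defect

$$D(t,C,X)=F(t,\Phi(C))-\Phi'(C)X.$$

A step of order $p$ with tolerance $\mu>0$, from $Y=Y_n$ at time $t_n$, is computed as follows.

1. Bring $Y_n$ into canonical form and put $C^{[0]}(s)\equiv C^0$.

2. For $q=0,\dots,p-1$, take the nodes $s_l=lh/(q+1)$, $l=0,\dots,q$, with Lagrange polynomials $\ell_l$. Compute

$$X^l=\Gamma_{\mu/h^q}\big(C^{[q]}(s_l)\big)\,D\big(t_n+s_l,\,C^{[q]}(s_l),\,\dot C^{[q]}(s_l)\big),$$

$$C^{[q+1]}(s)=C^{[q]}(s)+\sum_{l=0}^q\Big(\int_0^s\ell_l(\tau)\,d\tau\Big)X^l. \tag{2.5}$$

3. Put $Y_{n+1}=\Phi(C^{[p]}(h))$.

The step evaluates $F$ at $1+p(p-1)/2$ tensor trains of rank $\mathbf r$. It solves no differential equation and truncates no rank. Applying $\Gamma$ takes the same kind of contractions as a projector-splitting sweep, together with the inverses of $r_i\times r_i$ Gram matrices of the form $I+O(h)$.

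### 2.3. The integrator as a splitting of the projection

Inserting (2.4) into (2.3) gives

$$\Phi'(C)\Gamma(C)Z=\sum_{j=1}^dP_j^+Z-\sum_{i=1}^{d-1}U_i(S_i^{\rm up}+S_i^{\rm lo})W_i=P(\Phi(C))Z. \tag{2.6}$$

So (2.4) is a regrouping of (2.1), in which each negative term is cut along the diagonal and shared between its two neighbors. The entry $S_i(a,b)$ is thereby carried by the core in which it gets divided by the larger of $\sigma_{i,a}$ and $\sigma_{i,b}$.

### 2.4. Error bounds

We assume that $F$ is $p+1$ times continuously differentiable in $(t,Y)$, in the real sense, and that

$$F\text{ and its derivatives up to order }p+1\text{ are bounded by }B \tag{2.7}$$

in the norms induced by $\|\cdot\|$. As in [8], we assume that

$$\|(I-P(Y))F(t,Y)\|\le\varepsilon\qquad\text{for all }Y\in\mathcal N_{\mathbf r}\text{ and all }t, \tag{2.8}$$

and that $Y_0\in\mathcal N_{\mathbf r}$ satisfies $\|Y_0-A_0\|\le\delta$. We also require

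$$r_i<\min(r_{i-1}n_i,\;n_{i+1}r_{i+1}),\qquad 1\le i<d. \tag{2.9}$$

The weak form of this inequality holds for every tensor train.

**Theorem 2.2.** *Under these assumptions there are $c,K>0$, depending only on $p$, $d$, $\mathbf r$, $B$, $T-t_0$, and $\|A_0\|$, with the following property. Let $\mu>0$, $\mu\ge\varepsilon$, and $h,\delta,\mu\le c$. Then the integrator of section 2.2 yields $Y_n\in\mathcal N_{\mathbf r}$ for $t_n=t_0+nh\le T$. There are a tensor $R$ and matrices $E_i,E_i'$, depending on $n$, such that for $i=1,\dots,d-1$*

$$A(t_n)^{\langle i\rangle}=(I+E_i)\,Y_n^{\langle i\rangle}\,(I+E_i')+R^{\langle i\rangle},\qquad\|E_i\|+\|E_i'\|\le Kh^p,\qquad\|R\|\le K(\delta+\mu). \tag{2.10}$$

*In particular, for all $i$ and $k$,*

$$|\sigma_{i,k}(Y_n)-\sigma_{i,k}(A(t_n))|\le K\big(h^p\sigma_{i,k}(A(t_n))+\delta+\mu\big). \tag{2.11}$$

### 2.5. Proof of Theorem 2.2

A multiplicative perturbation of one unfolding generally destroys the rank of the others, so the unfoldings cannot be treated separately. The proof rests on two observations.

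- Tangency on $\mathcal N_{\mathbf r}$ forces the trailing blocks of each unfolding of $F$ to be as small as the corresponding singular values. The quotients are smooth functions of the cores (Lemmas 2.3 and 2.4).
- By a telescoping sum, the map $\Gamma$ turns these separate bounds into one variation of the cores that is small relative to all unfoldings (Lemma 2.5).

From now on $K$ denotes varying constants with the dependencies stated in the theorem, and $O(\cdot)$ refers to such constants. Put $\gamma=4(\|A_0\|+B(T-t_0)+1)$. Fix $Y\in\mathcal N_{\mathbf r}$ with $\|Y\|\le\gamma$, together with its canonical form. We measure tuples of cores in the norm

$$|X|=\max_{1\le i<d}\max\big(\|X_i\Lambda_i^{-1}\|,\ \|\Lambda_i^{-1}X_{i+1}\|\big).$$

Then $|C^0|=\max_i\sqrt{r_i}$. The maps $U_i$ and $W_i$ are products of the factors that appear in this norm. Their derivatives of every order are therefore bounded on $|C-C^0|\le1$ in terms of $d$ and $\mathbf r$ alone. Choose $\kappa=\kappa(d,\mathbf r)\in(0,1]$ such that

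$$\|U_i(C)-U_i^0\|\le\tfrac12,\qquad\|W_i(C)-W_i^0\|\le\tfrac12\qquad\text{on }\mathcal B=\{C:|C-C^0|\le\kappa\}.$$

For $C\in\mathcal B$, the singular values of $U_i$ and $W_i$ lie in $[\frac12,\frac32]$, and $\Phi(C)\in\mathcal N_{\mathbf r}$.

For $0\le k\le r_i$ define

$$\pi_{ik}(C)Z=P_kZ^{\langle i\rangle}Q_k,$$

where $P_k$ and $Q_k$ project orthogonally onto the complements of the first $k$ columns of $U_i(C)$ and the first $k$ rows of $W_i(C)$. These projections have bounded derivatives on $\mathcal B$. With $\sigma_{i,r_i+1}=0$, we call $Z$ *$(\lambda,\eta)$-graded at $C$* if

$$\|\pi_{ik}(C)Z\|\le\lambda\,\sigma_{i,k+1}+\eta\qquad\text{for }1\le i<d,\ \ 0\le k\le r_i.$$

Let $\Lambda_i^{(k)}$ be $\Lambda_i$ with all but its first $k$ diagonal entries set to zero. Let $Y^{ik}(C)$ be the tensor with $i$th unfolding $U_i\Lambda_i^{(k)}W_i$.

**Lemma 2.3.** *For $C\in\mathcal B$ we have $\|\pi_{ik}(C)F(t,Y^{ik}(C))\|\le(r_i+1)\varepsilon$.*

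*Proof.* Let $Z$ have tensor-train rank at most $\mathbf r$, with $Z^{\langle i\rangle}$ of rank exactly $r_i$. Let $P^\perp$ and $Q^\perp$ project onto the complements of the column and row spaces of $Z^{\langle i\rangle}$. We claim that

$$\|P^\perp F(t,Z)^{\langle i\rangle}Q^\perp\|\le\varepsilon. \tag{2.12}$$

For $Z\in\mathcal N_{\mathbf r}$ this follows from (2.8), since the map $X\mapsto P^\perp X^{\langle i\rangle}Q^\perp$ annihilates tangent vectors. Any other such $Z$ is a limit of tensors in $\mathcal N_{\mathbf r}$, obtained by perturbing its cores generically. The projections converge because the rank of the $i$th unfolding is constant.

The columns of $U_i$ lie in $\mathcal U=\operatorname{ran}(U_{i-1})\otimes\mathbb C^{n_i}$. The rows of $W_i$ lie in the space $\mathcal W$ formed in the same way from $W_{i+1}$. A tensor whose $i$th unfolding has columns in $\mathcal U$ and rows in $\mathcal W$ has rank at most $r_j$ in each unfolding $j\ne i$.

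By (2.9), $\mathcal U$ contains $m=r_i-k+1$ orthonormal vectors that are orthogonal to the first $k$ columns of $U_i$. Let $G_a$ be the matrix formed by all of them except the $a$th. Define $H_b$ likewise from rows in $\mathcal W$. Apply (2.12) to the tensor with unfolding $U_i\Lambda_i^{(k)}W_i+\tau G_aH_b$ and let $\tau\to0$. This gives

$$\|(P_k-G_aG_a^*)\,F(t,Y^{ik})^{\langle i\rangle}\,(Q_k-H_b^*H_b)\|\le\varepsilon,\qquad 1\le a,b\le m.$$

We have $\sum_a(P_k-G_aG_a^*)\ge P_k$, and similarly for $Q_k$. Summing the squares gives the bound $m\varepsilon$. ∎

**Lemma 2.4.** *Let $C,\widetilde C\in\mathcal B$, and let $|X|,|\widetilde X|$ be bounded by a constant.*

(a) *$D(t,C,0)$ is $(K,K\varepsilon)$-graded at $C$.*

(b) *If $D(t,C,X)$ is $(\lambda,\eta)$-graded at $C$, then $D(t,\widetilde C,\widetilde X)$ is $(\lambda+K|\widetilde C-C|+K|\widetilde X-X|,\ \eta+K\varepsilon)$-graded at $\widetilde C$.*

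(c) *Let $C(s)\in\mathcal B$, $0\le s\le h$, be a polynomial of degree at most $p$ with coefficients bounded in $|\cdot|$, and let $q<p$. If $D(t+s,C(s),\dot C(s))$ is $(\lambda,\eta)$-graded at $C(s)$ for $s=lh/(q+1)$, $l=0,\dots,q$, then it is $(K\lambda+Kh^{q+1},K\eta+K\varepsilon)$-graded at $C(s)$ for all $s\in[0,h]$.*

*Proof.* For $k<r_i$ put $\sigma=\sigma_{i,k+1}$ and $\Theta=(\Lambda_i-\Lambda_i^{(k)})/\sigma$, so that $\|\Theta\|\le\sqrt{r_i}$. Identify tensors with their $i$th unfoldings and define

$$\psi_{ik}(t,C,X)=\pi_{ik}(C)\Big[\int_0^1F_Y\big(t,Y^{ik}+\tau\sigma U_i\Theta W_i\big)[U_i\Theta W_i]\,d\tau-(U_i'X)\Theta W_i-U_i\Theta(W_i'X)\Big].$$

For $k=r_i$ put $\psi_{ik}=0$. By (2.7), $\psi_{ik}$ and its derivatives up to order $p$ are bounded by $K$.

The map $\pi_{ik}$ annihilates $(U_i'X)\Lambda_i^{(k)}W_i+U_i\Lambda_i^{(k)}(W_i'X)$. Hence (2.3) and Lemma 2.3 give

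$$\pi_{ik}(C)D(t,C,X)=\sigma_{i,k+1}\,\psi_{ik}(t,C,X)+\pi_{ik}(C)F(t,Y^{ik})=\sigma_{i,k+1}\,\psi_{ik}(t,C,X)+O(\varepsilon).$$

Parts (a) and (b) follow because $\psi_{ik}$ is bounded and Lipschitz continuous. For (c), the function $f(s)=\psi_{ik}(t+s,C(s),\dot C(s))$ has a bounded derivative of order $q+1$. Interpolation at the $q+1$ nodes $s_l$ gives $\|f(s)\|\le K\max_l\|f(s_l)\|+Kh^{q+1}$. Multiply this by $\sigma_{i,k+1}$. ∎

**Lemma 2.5.** *If $Z$ is $(\lambda,\eta)$-graded at $C\in\mathcal B$, then for every $\nu>0$*

$$|\Gamma_\nu(C)Z|\le K(\lambda+\eta/\nu),\qquad\|Z-\Phi'(C)\Gamma_\nu(C)Z\|\le K(\eta+\lambda\nu).$$

*Proof.* We first work with one unfolding and drop the index $i$. We have

$$Z=P_rZQ_r+\sum_{k=1}^r\big[(P_{k-1}-P_k)ZQ_{k-1}+P_kZ(Q_{k-1}-Q_k)\big].$$

The first term has norm at most $\eta$. Each term in the $k$th bracket has norm at most $\lambda\sigma_k+\eta$.

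Write $P_{k-1}-P_k=zz^*$. The unit vector $z$ equals $Uv$, where $\|v\|\le2$ and only the first $k$ entries of $v$ can be nonzero. Thus $\sigma_kz=U\Lambda\tilde v$ with $\|\tilde v\|\le2$. The first term in the bracket therefore has the form $U\Lambda\cdot O(\lambda)+O(\eta)$. By symmetry the second has the form $O(\lambda)\cdot\Lambda W+O(\eta)$. Hence

$$Z=G\Lambda W+U\Lambda H+O(\eta),\qquad\|G\|+\|H\|\le K\lambda. \tag{2.13}$$

Define the left and right parts

$$Z^{\rm L}=(ZW^\dagger-US^{\rm up})W,\qquad Z^{\rm R}=U(U^\dagger Z-S^{\rm lo}W).$$

They satisfy $Z^{\rm L}+Z^{\rm R}=Z-P_rZQ_r=Z+O(\eta)$. Inserting (2.13) yields

$$Z^{\rm L}=\big[G-U(U^\dagger G)^{\rm up}+U\Lambda(HW^\dagger)^{\rm lo}\Lambda^{-1}\big]\Lambda W+O(\eta),$$

$$Z^{\rm R}=U\Lambda\big[H-(HW^\dagger)^{\rm lo}W+\Lambda^{-1}(U^\dagger G)^{\rm up}\Lambda W\big]+O(\eta).$$

The singular values are ordered, so $\|\Lambda M^{\rm lo}\Lambda^{-1}\|\le\|M\|$ and $\|\Lambda^{-1}M^{\rm up}\Lambda\|\le\|M\|$ for every $M$. Both square brackets are therefore $O(\lambda)$.

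Now restore the index $i$ and regard $Z_i^{\rm L},Z_i^{\rm R}$ as tensors. Put $Z_0^{\rm L}=Z_d^{\rm R}=0$ and $Z_d^{\rm L}=Z_0^{\rm R}=Z$. The differences

$$\Delta_j=Z_j^{\rm L}-Z_{j-1}^{\rm L}=Z_{j-1}^{\rm R}-Z_j^{\rm R}+O(\eta)$$

sum to $Z$, and (2.4) says precisely that $X_j=U_{j-1}^\dagger\Delta_jW_j^\dagger$. For $1<j<d$ we have

$$\Lambda_{j-1}W_{j-1}=(C_j\Lambda_j^{-1})\,\Lambda_jW_j,\qquad U_j\Lambda_j=U_{j-1}\Lambda_{j-1}\,(\Lambda_{j-1}^{-1}C_j),$$

and the factors in parentheses are bounded. The two expressions for $\Delta_j$ thus give

$$\Delta_j^{\langle j\rangle}=O(\lambda)\cdot\Lambda_jW_j+O(\eta)\quad(j<d),\qquad\Delta_j^{\langle j-1\rangle}=U_{j-1}\Lambda_{j-1}\cdot O(\lambda)+O(\eta)\quad(j>1).$$

It follows that $U_{j-1}X_jW_j=\Delta_j+O(\eta)$, and so $\Phi'(C)X=Z+O(\eta)$. It also follows that

$$\|X_j(a,:,b)\|\le K\big(\lambda\,w_j(a,b)+\eta\big).$$

A retained fiber is therefore bounded by $K(\lambda+\eta/\nu)w_j(a,b)$, and a discarded one by $K(\lambda\nu+\eta)$. There are only $r_{j-1}r_j$ fibers in the $j$th core, so both assertions follow. ∎

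The next lemma passes from a graded defect to the global error.

**Lemma 2.6.** *Let $\mu\ge\varepsilon$, $\mu>0$, and let $Y_0,Y_1,\dots$ be a sequence with the following property. Whenever $Y_n\in\mathcal N_{\mathbf r}$ and $\|Y_n\|\le\gamma$, there is a $C^1$ curve $C(s)$, $0\le s\le h$, starting at the canonical cores of $Y_n$, such that*

- *$|\dot C(s)|\le K$ and $\Phi(C(h))=Y_{n+1}$;*
- *$D(t_n+s,C(s),\dot C(s))$ is $(Kh^p,K\mu)$-graded at $C(s)$.*

*If $h,\delta,\mu$ are sufficiently small, then $Y_n\in\mathcal N_{\mathbf r}$, $\|Y_n\|\le\gamma$, and (2.10) holds for $t_n\le T$.*

*Proof.* We show by induction that, in the canonical form of $Y_n$,

$$A(t_n)=\Phi(C^0+E)+R,\qquad|E|\le\theta_n,\qquad\|R\|\le\rho_n, \tag{2.14}$$

starting from $\theta_0=0$ and $\rho_0=\delta$. If $\theta_n\le\kappa$ and $\rho_n\le1$, then (2.3) and (2.14) give $\|Y_n\|\le4\|\Phi(C^0+E)\|\le\gamma$.

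Put $\lambda=\theta_n+h^p$ and solve

$$\dot{\widetilde C}=\dot C+\Gamma_{\mu/\lambda}(\widetilde C)\,D(t_n+s,\widetilde C,\dot C),\qquad\widetilde C(0)=C^0+E.$$

The right-hand side is continuous in $s$ and differentiable in $\widetilde C\in\mathcal B$. As long as $|\widetilde C-C|\le2\lambda$, Lemma 2.4(b) shows that the defect in this equation is $(K\lambda,K\mu)$-graded at $\widetilde C$. Lemma 2.5 then gives

$$|\dot{\widetilde C}-\dot C|\le K\lambda,\qquad\frac d{ds}\Phi(\widetilde C)=F(t_n+s,\Phi(\widetilde C))+O(\mu).$$

For small $h$ and $\lambda$, the solution therefore stays in $\mathcal B$ and within $2\lambda$ of $C$ up to $s=h$. With Grönwall's inequality we obtain

$$|\widetilde C(h)-C(h)|\le\theta_n+Kh\lambda,\qquad\|A(t_{n+1})-\Phi(\widetilde C(h))\|\le e^{Bh}(\rho_n+Kh\mu).$$

It remains to pass to the canonical form of $Y_{n+1}\in\mathcal N_{\mathbf r}$, which we mark by hats. Write $U_i(C(h))=\widehat U_iM_i$ and $W_i(C(h))=N_i\widehat W_i$, with $M_0=N_d=1$. Then $\widehat\Lambda_i=M_i\Lambda_iN_i$. Since $|C(h)-C^0|\le Kh$, the singular values of $M_i$ and $N_i$ are $1+O(h)$.

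The linear map $X_j\mapsto\widehat X_j=M_{j-1}X_jN_j$ takes $C(h)$ to the new canonical cores, and $\widehat\Phi(\widehat X)=\Phi(X)$ for every tuple $X$. Moreover,

$$\widehat X_i\widehat\Lambda_i^{-1}=M_{i-1}(X_i\Lambda_i^{-1})M_i^{-1},\qquad\widehat\Lambda_i^{-1}\widehat X_{i+1}=N_i^{-1}(\Lambda_i^{-1}X_{i+1})N_{i+1}.$$

The norm $|\cdot|$ thus grows by a factor of at most $1+Kh$, and (2.14) holds at $t_{n+1}$ with

$$\theta_{n+1}=(1+Kh)\theta_n+Kh^{p+1},\qquad\rho_{n+1}=e^{Bh}(\rho_n+Kh\mu).$$

Hence $\theta_n\le Kh^p$ and $\rho_n\le K(\delta+\mu)$. For small $h,\delta,\mu$, this justifies the smallness conditions used above.

Finally, (2.14) gives (2.10) with

$$E_i=\big(U_i(C^0+E)-U_i^0\big)(U_i^0)^*,\qquad E_i'=(W_i^0)^*\big(W_i(C^0+E)-W_i^0\big).\qquad∎$$

*Proof of Theorem 2.2.* Let $\|Y_n\|\le\gamma$. We show by induction on $q\le p$ that $C^{[q]}$ is a polynomial of degree at most $q$ with bounded coefficients, and that its defect is $(Kh^q,K\mu)$-graded on $[0,h]$. The bound on the coefficients keeps the curve in $\mathcal B$ for small $h$. The case $q=0$ is Lemma 2.4(a).

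Assume the claim for some $q<p$. Lemma 2.5 with $\nu=\mu/h^q$ gives

$$|X^l|\le Kh^q,\qquad\big\|D\big(t_n+s_l,\,C^{[q]}(s_l),\,\dot C^{[q]}(s_l)+X^l\big)\big\|\le K\mu.$$

The coefficients of $\ell_l$ are $O(h^{-q})$. By (2.5), $C^{[q+1]}$ therefore has bounded coefficients, and

$$|C^{[q+1]}(s)-C^{[q]}(s)|\le Kh^{q+1},\qquad\dot C^{[q+1]}(s_l)=\dot C^{[q]}(s_l)+X^l.$$

By Lemma 2.4(b), the defect of $C^{[q+1]}$ is $(Kh^{q+1},K\mu)$-graded at the nodes. By Lemma 2.4(c), the same holds on $[0,h]$. This completes the induction, and Lemma 2.6 applied to $C^{[p]}$ gives (2.10).

Multiplication by $I+E$ changes each singular value by a factor between $1-\|E\|$ and $1+\|E\|$. Addition of $R$ changes it by at most $\|R\|$. This proves (2.11) with $\sigma_{i,k}(Y_n)$ on the right-hand side. For small $h$ we may replace this by $\sigma_{i,k}(A(t_n))$ after enlarging $K$. ∎

### 2.6. Remarks and extensions

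#### 2.6.1. Low-rank Runge–Kutta methods

High order alone does not give relative accuracy. Consider $3\times3$ matrices with $r=2$ and

$$F(Y)=GY+YG,\qquad G=\operatorname{diag}(0,1,0),\qquad Y_0=A_0=\begin{pmatrix}1&1&0\\1&1+\sigma&0\\0&0&0\end{pmatrix}.$$

Here $\varepsilon=0$, and the leading $2\times2$ block of $A(t)$ has determinant $\sigma e^{2t}$. As long as all stages have rank two, the projections and truncations in the methods of [9, 13, 19, 20] have no effect. For fixed small $h$ this excludes only finitely many $\sigma$.

Let $\varphi(z)=\exp(z+az^{q+1}+O(z^{q+2}))$, with $a\ne0$ and $q\ge1$, be the stability polynomial of the underlying explicit method. The numerical determinant is $(1+\sigma)\varphi(2h)^n-\varphi(h)^{2n}$. As $\sigma\to0$ it tends to

$$a(2^{q+1}-2)\,t_ne^{2t_n}h^q+O(h^{q+1}).$$

The second singular value of $Y_n$ thus has size $h^q$, however small the true one is.

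#### 2.6.2. The rank condition

Condition (2.9) is used only in Lemma 2.3. For a spin chain with $n_j=2$ and rank $r$ in the bulk, it fails near the ends. It holds once the first and the last $\lfloor\log_2r\rfloor+1$ sites are each merged into a single mode.

#### 2.6.3. Local assumptions

It suffices to have (2.7) and (2.8) in a tube of fixed radius around $A(t)$, and the constants then also depend on that radius. Indeed, multiplying $F$ by a smooth scalar cutoff with values in $[0,1]$ preserves (2.8). The algorithm evaluates $F$ only within $O(h+\delta+\mu)$ of $A(t)$, where the cutoff can be taken equal to one.

## 3. The projector-splitting integrator for matrices

For $d=2$ the original integrator is already relatively accurate, and it needs no tolerance.

### 3.1. Error bounds

Each of the three substeps of the Lie–Trotter scheme has the form

$$\dot Y=\pm PF(t,Y)Q,\qquad Y=PYQ, \tag{3.1}$$

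with constant orthogonal projections $P$ and $Q$. In order, the triples $(\pm,P,Q)$ are

$$(+,I,Q_*),\qquad(-,P_*,Q_*),\qquad(+,P_*,I).$$

Here $Q_*$ projects onto the span of the old row basis, and $P_*$ onto that of the new column basis; see [8, section 2.2]. If a factor is rank deficient, its basis may be completed arbitrarily.

**Theorem 3.1.** *Let $d=2$ and $r<\min(n_1,n_2)$. Assume (2.7) with $p=1$, assume (2.8) with some $\varepsilon>0$, and let $Y_0$ have rank $r$ with $\|Y_0-A_0\|\le\delta$. If $h,\delta,\varepsilon\le c$, then the Lie–Trotter and Strang schemes with exactly solved substeps satisfy (2.10) and (2.11) with $p=1$ and $\mu=\varepsilon$. The constants $c$ and $K$ depend only on $r$, $B$, $T-t_0$, and $\|A_0\|$.*

For an exactly tangent field, $\varepsilon$ can be taken arbitrarily small.

*Proof.* We construct matrices $\widehat Y_n$, with $\widehat Y_0=Y_0$, that satisfy the hypothesis of Lemma 2.6 and stay $O(\varepsilon)$-close to $Y_n$.

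Use the canonical form of $\widehat Y_n$, with $\|\widehat Y_n\|\le\gamma$, and put $X(t)=\Gamma_\varepsilon(C^0)F(t,\widehat Y_n)$. By Lemmas 2.4(a) and 2.5,

$$|X(t)|\le K_0,\qquad\|D(t,C^0,X(t))\|\le K\varepsilon \tag{3.2}$$

for some constant $K_0$. For $|C-C^0|\le3(K_0+1)h$ define

$$\Xi(t,C)=X(t)+\Gamma_{\varepsilon/h}(C)D(t,C,X(t)).$$

For small $h$, Lemmas 2.4(b) and 2.5 give

$$|\Xi-X|\le Kh\le1,\qquad F(t,\Phi(C))=\Xi_1W+U\Xi_2+O(\varepsilon),$$

where $U=U_1(C)$ and $W=W_1(C)$.

Starting from $C^0$, accompany each substep (3.1) by the solution of

$$\dot C_1=\pm P\,\Xi_1(t,C),\qquad\dot C_2=\pm\Xi_2(t,C)\,Q.$$

Since $|\dot C|\le K_0+1$, the cores stay in the domain of $\Xi$ during all three substeps. With $\Phi=\Phi(C)=U\Lambda W$ we have

$$\dot\Phi=\pm PF(t,\Phi)Q\pm\big[P\Xi_1W(I-Q)+(I-P)U\Xi_2Q\big]+O(\varepsilon).$$

Because $Y(I-Q)=0$,

$$\Xi_1W(I-Q)=(\Xi_1\Lambda^{-1})\,U^\dagger(\Phi-Y)(I-Q)=O(\|\Phi-Y\|),$$

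and the other term in the bracket is bounded in the same way. Thus $\|\dot\Phi-\dot Y\|\le K\|\Phi-Y\|+K\varepsilon$. Let $\widehat Y_{n+1}$ be the value of $\Phi$ after the third substep. Then

$$\|\widehat Y_{n+1}-Y_{n+1}\|\le e^{Kh}\big(\|\widehat Y_n-Y_n\|+Kh\varepsilon\big). \tag{3.3}$$

Put $\bar X=\int_{t_n}^{t_{n+1}}X(t)\,dt$. Up to $O(h^2)$ in the norm $|\cdot|$, the total increments of the two cores are

$$(I-P_*+P_*)\bar X_1=\bar X_1,\qquad\bar X_2(Q_*-Q_*+I)=\bar X_2.$$

Hence $\widehat Y_{n+1}=\Phi(C^0+\bar X+E)$ with $|E|\le Kh^2$. By (3.2) and Lemma 2.4(b), the curve

$$C(s)=C^0+\int_{t_n}^{t_n+s}X(t)\,dt+\frac sh\,E$$

has a $(Kh,K\varepsilon)$-graded defect. Lemma 2.6 now gives (2.10) for $\widehat Y_n$. By (3.3), $\|\widehat Y_n-Y_n\|\le K\varepsilon$, and this difference is absorbed into $R$. The bound (2.11) follows as before.

The projections cancel in the same way in the reverse sweep. This covers the Strang scheme, taken as a sequence of half-steps. ∎

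The proof uses that for $d=2$ the projections act on single modes, where they cannot increase $|\cdot|$. In Proposition 2.1, by contrast, $P_{\ge2}$ acts across the second unfolding. The substeps $1^+$ and $1^-$ each move $\sigma_{2,2}$ by as much as order $h$, and their effects cancel only to first order.

### 3.2. The role of smoothness

Lipschitz continuity suffices for (1.2), but not for Theorem 3.1. For real $3\times3$ matrices and $r=2$, take $J$ from section 2.1 and

$$F(Y)=JY+YJ^T+N(Y),$$

where $N(Y)$ is the metric projection of $e_3e_3^TY$ onto the ball of radius $|Y_{21}-Y_{12}|$ about zero. This field is Lipschitz continuous. It is exactly tangent because $N(Y)$ is a scalar multiple of $e_3e_3^TY$.

Start from $\operatorname{diag}(1,0,\sigma)$. The exact solution keeps the singular values $1$ and $\sigma$. The Lie–Trotter substeps stay in the family

$$e^{\alpha J}e_1e_1^Te^{-\beta J}+y\,e_3e_3^T.$$

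The first substep advances $\alpha$ by $h$, the third advances $\beta$ by $h$, and in all three

$$\dot y=\pm\min\big(y,|\sin(\alpha-\beta)|\big),$$

with signs $+,-,+$. For fixed $h<\pi$ and $\sigma\to0$, the substeps multiply $y/\sigma$ by $e^h$, $e^{-h}$, and $e^h$. The computed small singular value is therefore too large by the factor $e^{t_n-t_0}$ in this limit, however small $h$ is.
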